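# Minimax Rates for Average-reward Q-learning with Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants and at every sample size, how accurately the optimal Q-function of an average-reward problem with options can be learned. With $d$ state-option pairs and $n$ samples per pair, put $N=n/\ln(2d)$. The minimax mean-square span error is of order
$$\min\Big\{B^2,\ \tau^2\Big(\frac BN+\frac{\kappa^2}{N^{2-2/p}}\Big)\Big\}.$$
Here $B$ bounds the optimal span, $\tau$ is a condition number of the optimality equation, and $\kappa$ bounds the normalised $p$-th moment of the holding times, $1<p\le2$. The upper bounds cover all weakly communicating models, and our two algorithms need none of these parameters. One of them is model-free and attains the rate once $n\ge\tilde O(\tau^2)$. Under the $J$-step $\gamma$-contraction used by Saha et al. (2026), both inter- and intra-option learning have optimal rate $(J/(1-\gamma))^3/N$.

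## 1 INTRODUCTION

An option is a policy that, once called, controls the agent for a random number of steps (Sutton et al., 1999). In a continuing task, the agent calls options to maximise reward per unit time, which it can do by learning the optimal differential Q-function (Wan et al., 2021). *Inter-option* methods learn from complete executions of an option. *Intra-option* methods learn from its individual steps.

**Example (Rooms with chargers).** A robot has options that carry it between rooms and an option that waits at a charger. A policy that waits at each of two chargers has two recurrent classes. The model is therefore communicating but not unichain.

Saha, Deb, Jonsson and Basu (2026) gave the first finite-time bounds for both kinds of learning. For unichain models with self-loops, they show that the $J$-th power of each Bellman operator contracts the span by some $\gamma<1$. Write $\tau_J=J/(1-\gamma)$, and let $c^2$ bound the second moments of the holding times. Their $k$ iterations consume $n=Jk$ samples per pair on average, which gives the first two rows of Table 1. Their algorithms store an empirical transition kernel and take $J$ and $\gamma$ as inputs.

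Sharper bounds have since appeared for ordinary unichain MDPs. Chen et al. (2026) and Zurek and Chen (2026b) obtain cubic dependence on an averaging time $t_{\rm avg}$ and on a deviation parameter $D_*$, respectively, up to logarithms. Both works assume unit holding times.

> *What is the best achievable error with options, at every sample size, and how much of it is caused by random holding times?*

**Our Contributions.**

1. We prove upper and lower bounds that match up to universal constants for every $n$ (Theorems 5.1 and 5.3). They allow periodicity, multichain policies, non-unique solutions and infinite-variance holding times. For unit holding times, they sharpen the cubic bounds above to $\tau^2B\ln(2d)/n$ throughout the nontrivial range of accuracies.
2. We give a model-free algorithm that attains the same rate after $\tilde O(\tau^2)$ samples per pair (Theorem 5.2). With finite variances, its error is $O(1/n)$ in every model whose optimality equation is solvable (Theorem 5.5).
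3. In the setting of Saha et al., we remove the factors $dc^2J^2$ and $|\mathcal S|J^2$, along with all logarithms of $n$. The remaining bound is optimal (Corollary 5.4).

**Table 1.** Squared span error with $n$ samples per pair, where $\varepsilon_n^2=B/N+\kappa^2/N^{2-2/p}$.

| Result | Models | Error | Model-free |
|---|---|---|---|
| Saha et al., inter-option | unichain | $\tilde O(dc^2J^2\tau_J^3/n)$ | no |
| Saha et al., intra-option | unichain | $\tilde O(\lvert\mathcal S\rvert J^2\tau_J^3/n)$ | no |
| Chen et al. | unichain MDPs | $\tilde O(t_{\rm avg}^3/n)$, for $n\gtrsim t_{\rm avg}^3$ | yes |
| Zurek and Chen (2026b) | unichain MDPs | $\tilde O((1+D_*)^3/n)$ | yes |
| Theorems 5.1 and 5.3 | weakly communicating | $\Theta(\min\{B^2,\tau^2\varepsilon_n^2\})$, all $n$ | no |
| Theorem 5.2 | weakly communicating | $O(\tau^2\varepsilon_n^2)$, for $n\ge\tilde O(\tau^2)$ | yes |

Appendix A discusses related work and the origins of our tools.

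## 2 A PRIMER ON AVERAGE-REWARD OPTION MODELS

We write $\|\cdot\|$ for the supremum norm and $\mathrm{sp}(f)=(\max f-\min f)/2$. The letter $C$ denotes a universal constant that may change between occurrences.

**Semi-Markov models.** Each state $s$ in a finite set $\mathcal S$ offers finitely many options, and there are $d$ pairs $x=(s,o)$ in total. Executing $x$ returns a reward $R$, a holding time $L\ge1$ and a next state $S'$, with $0\le R\le L$. Put
$$r(x)=\mathbb ER,\qquad \ell(x)=\mathbb EL,\qquad PV(x)=\mathbb EV(S'),\qquad \nabla V(x)=PV(x)-V(s).$$
Let $\sigma_V(x)$ be the standard deviation of $V(S')$. It is a seminorm in $V$ and is at most $\mathrm{sp}(V)$. A *table* is a function on pairs.

The optimality equation, with optimal reward rate $g\in[0,1]$, is
$$Q=r-g\ell+PV,\qquad V(s)=\max_oQ(s,o).\tag{AOE}$$
We write $\mathrm{dist}(Q)$ and $\mathrm{dist}(V)$ for the span distances to the respective solution sets. For a table $\xi$, define
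$$G_\xi(V)(s)=\max_o\frac{(r+\xi+\nabla V)(s,o)}{\ell(s,o)},\qquad G=G_0.$$
Then $V$ is a solution exactly when $G(V)\equiv g$.

**Assumption 1 (Holding times).** For some $p\in(1,2]$ and $\kappa\ge1$, every pair satisfies $(\mathbb EL^p)^{1/p}\le\kappa\,\ell(x)$.

**I. Inter-option learning.** One sample is one complete execution of an option. The normalised Bellman operator is $\bar H_{\rm inter}Q=Q+(r+P\max_oQ-Q)/\ell$.

**II. Intra-option learning.** One sample is one primitive step under $o$, after which the option terminates with probability $\beta(S',o)$. The operator is
$$H_{\rm intra}Q(s,o)=\mathbb E\big[R+(1-\beta(S',o))Q(S',o)+\beta(S',o)\max_{o'}Q(S',o')\big].$$
This is a special case of the model above, with $L\equiv1$ and states $\mathcal S\sqcup(\mathcal S\times\mathcal O)$. State $s$ offers every option, and state $(s,o)$ offers only $o$. A step leads to $S'$ on termination and to $(S',o)$ otherwise. Each pair appears twice, which changes only constants.

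**Goal.** A *round* provides one independent sample from every pair. After $n$ rounds we seek $\hat Q$ with small $\mathbb E\,\mathrm{dist}(\hat Q)^2$. When $Q^*$ is unique up to constants, this is the criterion $\mathbb E\,\mathrm{sp}(\hat Q-Q^*)^2$ of Saha et al.

## 3 ERROR BOUNDS FOR OPTION BELLMAN OPERATORS

In place of contraction, we use the semi-Markov form of the sharpness condition of Kar et al. (2026) and Zurek and Chen (2026b).

**Assumption 2 (Conditioning).** Equation (AOE) is solvable. For some $1\le B\le\tau$, every solution has $\mathrm{sp}(Q^*)\le B$, every pair has $\ell(x)\le\tau$, and
$$\mathrm{dist}(V)\le\tau\,\mathrm{sp}(G(V))\quad\text{for all }V.\tag{1}$$

**Proposition 3.1.**

(a) Consider a finite MDP with at least two options, each available in every state. Suppose $\bar H_{\rm inter}^J$, respectively $H_{\rm intra}^J$, is a $\gamma$-contraction in span. Then the corresponding model satisfies both assumptions with $\tau=B=5\tau_J$, $p=2$ and $\kappa^2=2\tau_J$.

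(b) If (AOE) is solvable, there are $\tau_0,\delta_0>0$ such that $\mathrm{dist}(V)\le\tau_0\|G(V)-g\|$ whenever $\|G(V)-g\|\le\delta_0$.

(c) Every weakly communicating model satisfies Assumption 2 for some finite $B$ and $\tau$.

Sampling perturbs $PV$ by roughly $\sigma_V/\sqrt N$, which can be as large as $B/\sqrt N$. Substituting this into (1) would lose a factor $\sqrt B$. The next lemma absorbs the perturbation by moving $V$ slightly.

**Lemma 3.2 (Variance absorption).** Let $\mathrm{sp}(V)\le b$ with $b>0$, and let $\theta\in[0,1]$, $\lambda\in(0,1/6]$ and $\nu,\epsilon\ge0$. Suppose that
$$|\xi|,|\xi'|\le\nu\sigma_V+\epsilon\ \text{ entrywise},\qquad \|G_\xi(V)-\theta\|\le\epsilon.$$
Then some $W$ satisfies
$$\mathrm{sp}(W-V)\le6\lambda b,\qquad \|G_{\xi'}(W)-\theta\|\le6\big(\epsilon+\lambda+\nu^2b/\lambda\big).$$

Both results are proved in Appendix B.

## 4 ALGORITHM DESIGN: ONE-STEP INTER- AND INTRA-OPTION LEARNING

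Both algorithms start by estimating $r$ and $\ell$. Let $K=2\lceil\ln(2d)\rceil+15$, and return the zero table if $n<4K$. Otherwise, take $K$ blocks of $\lfloor n/(4K)\rfloor$ rounds, and let $\hat r(x)$ and $\hat\ell(x)$ be the medians of the block averages of $R$ and $L$. Then $0\le\hat r\le\hat\ell$ and $\hat\ell\ge1$.

Each algorithm next computes a vector $V$ and a table $A$ that approximates $\hat r+\nabla V$. It returns
$$\hat Q(s,o)=V(s)+A(s,o)-\hat\ell(s,o)\rho(s),\qquad \rho(s)=\max_o\frac{A(s,o)}{\hat\ell(s,o)}.\tag{2}$$

### 4.1 Learning with an empirical operator

**Algorithm 1.** Form the empirical kernel $\hat P$ from $\lfloor n/2\rfloor$ fresh rounds, and solve
$$V(s)=\max_o\frac{(\hat r+\hat PV)(s,o)}{1+\hat\ell(s,o)/N}.\tag{3}$$
Return (2) with $A(s,o)=(\hat r+\hat PV)(s,o)-V(s)$.

The right side of (3) is an order-preserving contraction of $[0,N]^{\mathcal S}$. At its fixed point, $\rho=V/N$.

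### 4.2 Model-free Q-learning

Set
$$m=\lceil\ln n\rceil,\quad k=\Big\lfloor\frac n{8m}\Big\rfloor,\quad \alpha=\frac{4\ln n}k,\quad \Lambda=\ln(2dn^4),\quad T=\frac{\sqrt{k/\Lambda}}{17\ln n}.$$

**Algorithm 2.** Start from $U_0=0$ and run epochs $i=0,\dots,m$. Use $(k_i,t)=(k,T/m)$ when $i<m$, and $(k_m,t)=(\lfloor n/4\rfloor,T)$ in the last epoch.

1. Set $V_0=U_i$. Let $A_0(x)$ be $\hat r(x)$ plus the average of $V_0(S')-V_0(s)$ over $k_i$ fresh rounds.
2. For $j=0,\dots,k-1$, draw one fresh round and set
$$\begin{aligned}
w_j(s)&=t^{j/k}\max_o\frac{A_j(s,o)}{\hat\ell(s,o)}-\big(V_j(s)-V_0(s)\big),\\
V_{j+1}&=V_j+\alpha w_j,\\
A_{j+1}(x)&=A_j(x)+\alpha\big(w_j(S'(x))-w_j(s)\big).
\end{aligned}$$
3. Set $U_{i+1}=V_k$.

Return (2) for the last pair $(V,A)=(V_k,A_k)$. As a safeguard, return zero instead if $\mathrm{sp}(V)+\|A-\hat r\|>n$.

The algorithm uses at most $n$ rounds. It stores $O(d)$ numbers when the initial medians are computed one pair at a time.

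## 5 CONVERGENCE ANALYSIS

Recall that $N=n/\ln(2d)$ and $\varepsilon_n^2=B/N+\kappa^2/N^{2-2/p}$.

**Theorem 5.1 (Every sample size).** Under Assumptions 1 and 2, for every $n\ge1$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{dist}(\hat Q)^2\le C\tau^2\big(\varepsilon_n^2+\tau^2/N^2\big).$$

**Theorem 5.2 (Model-free learning).** Under Assumptions 1 and 2, if $n\ge C\tau^2\ln(2dn)\ln^5(2n)$, then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{dist}(\hat Q)^2\le C\tau^2\varepsilon_n^2.$$

**Theorem 5.3 (Lower bound).** Fix finite sets $\mathcal S,\mathcal O$ with $|\mathcal S|\ge3$, and parameters $\tau\ge B\ge16$, $\kappa\ge2$, $p\in(1,2]$ and $n\ge1$. For every estimator based on $n$ rounds, some unichain model on $\mathcal S\times\mathcal O$ satisfies both assumptions and has
$$\mathbb E\,\mathrm{dist}(\hat Q)^2\ge C^{-1}\min\{B^2,\tau^2\varepsilon_n^2\}.$$
The bound $C^{-1}\min\{B^2,\tau^2B/N\}$ holds already over MDPs whose Bellman operator contracts the span by $1-4/\tau$ in one step.

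These results determine the minimax rate. If $\tau\varepsilon_n\le B$, then $\tau^2/N^2\le B/N$, so Algorithm 1 matches the lower bound. Otherwise the zero table, whose squared error is at most $B^2$, matches it.

**Corollary 5.4 (Inter- and intra-option learning).** In either setting of Proposition 3.1(a), and for all $n\ge\tau_J\ln(2d)$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{sp}(\hat Q-Q^*)^2\le C\Big(\frac J{1-\gamma}\Big)^3\frac{\ln(2d)}n.$$
Algorithm 2 does so under the sample-size condition of Theorem 5.2. For $\tau_J\ge4$ and $|\mathcal S|\ge3$, this bound in terms of $(\tau_J,d,n)$ is optimal up to the constant.

*Proof.* Combine Proposition 3.1(a) with Theorems 5.1 and 5.2. For optimality, apply the last part of Theorem 5.3 with $B=\tau=4\tau_J$, regarding actions as one-step options. ∎

**Theorem 5.5 (Multichain models).** If (AOE) is solvable and the holding times have finite variance, then Algorithm 2 has $\mathbb E\,\mathrm{dist}(\hat Q)^2=O(1/n)$, with a model-dependent constant.

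**Inter- vs. intra-option.** In a general semi-Markov model with $p=2$, random holding times contribute the additive term $\tau^2\kappa^2/N$. In the setting of Corollary 5.4, we have $\kappa^2\le2\tau_J$. This term then never exceeds the order of the worst-case transition error, so the two kinds of learning have the same rate in their respective $\tau_J$.

**Proof sketch.**

1. Each algorithm approximately solves a perturbed optimality equation, and the perturbation is controlled by $\sigma_V$.
2. Lemma 3.2 finds a vector near the output whose true residual has order $\varepsilon_n$. Inequality (1) turns this into a distance bound.
3. For Algorithm 2, we also apply the lemma in the reverse direction, to find an accurate solution of the perturbed equation. The inner loop competes with that solution.

Complete proofs are in Appendices C–F.

## 6 RL WITH HIERARCHICAL REWARD MACHINES

A hierarchical reward machine with state set $\mathcal U$ defines an option model on $\mathcal S\times\mathcal U$. Suppose this model is weakly communicating and its options terminate almost surely. Absorption times of finite chains have all moments, so Assumption 1 holds with $p=2$. Proposition 3.1(c) gives Assumption 2.

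Theorems 5.1 and 5.2 therefore apply, with no aperiodicity transformation. The machine enters only through $\ln(2d)$ and $(\tau,B,\kappa)$, whereas the inter-option bound of Saha et al. has an explicit factor $|\mathcal U|$.

## 7 DISCUSSIONS

The minimax rate for synchronous option learning is now determined up to constants. Three limitations remain. We prove model-free optimality only beyond $\tilde O(\tau^2)$ rounds. The lower bound concerns equal allocation of samples, so adaptive allocation might reduce its logarithmic factor. Finally, models with a state-dependent optimal reward rate require a different error criterion, because (AOE) then has no solution.

## References

- A. Agarwal, S. Kakade, L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- M. Azar, R. Munos, H. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
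- B. von Bahr, C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi (2013). Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Zijun Chen, S. Wang, Zaiwei Chen, N. Si (2026). Minimax-optimal average-reward RL via $\lambda$-targeted Q-learning. arXiv:2612.46828.
- B. Halpern (1967). Fixed points of nonexpanding maps. *Bull. AMS* 73.
- A. Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. NBS* 49.
- Y. Jin, I. Karmarkar, A. Sidford, J. Wang (2024). Truncated variance reduced value iteration. *NeurIPS*.
- A. Kar, S. Chandak, R. Singh, S. Bhatnagar (2026). $O(1/n)$ convergence rate for RVI Q-learning. arXiv:2611.07676.
- J. Lee, M. Bravo, R. Cominetti (2025). Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477.
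- M. Puterman (1994). *Markov Decision Processes*. Wiley.
- S. Robinson (1981). Some continuity properties of polyhedral multifunctions. *Math. Programming Study* 14.
- K. Saha, A. Deb, A. Jonsson, D. Basu (2026). Non-asymptotic convergence of average-reward Q-learning with options. arXiv:2610.20347.
- P. Schweitzer (1971). Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.* 34.
- R. Sutton, D. Precup, S. Singh (1999). Between MDPs and semi-MDPs. *Artificial Intelligence* 112.
- M. Wainwright (2019). Variance-reduced Q-learning is minimax optimal. arXiv:1906.04697.
- Y. Wan, A. Naik, R. Sutton (2021). Average-reward learning and planning with options. *NeurIPS*.
- M. Zurek, Y. Chen (2026a). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- M. Zurek, Y. Chen (2026b). Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.

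# APPENDIX

## A ADDITIONAL RELATED WORK

**Average-reward Q-learning.** Chen et al. (2026) prove the sample complexity $\tilde\Theta(d\,t_{\rm avg}^3\epsilon^{-2})$ for estimating $Q^*$ in unichain MDPs. Their upper bound is stated for $\epsilon\le1$, and their discount is tuned to $t_{\rm avg}$. Their contraction result implies (1) with $\tau=O(t_{\rm avg})$. The preprint arXiv:2612.20059 also studies optimal model-free sample complexity in ordinary MDPs; we have not compared its guarantees with ours.

**Error bounds.** Kar et al. (2026) and Zurek and Chen (2026b) prove (1) for weakly communicating MDPs. The latter also bound its constant by $1+D_*$ and by $J/(1-\gamma)$. Proposition 3.1 adapts these facts to options and adds control of the holding times. Its part (b) is the polyhedral argument of Hoffman (1952) and Robinson (1981).

**Variance reduction.** The closest precursor of Algorithm 2 is SHARP (Zurek and Chen, 2026b). It combines recentring (Wainwright, 2019) with a recursively sampled Halpern iteration (Halpern, 1967; Jin et al., 2024; Lee et al., 2025), and we use the same ingredients. SHARP finds an $\epsilon$-optimal policy with $O(B\epsilon^{-2}\ln(2d))+\tilde O(\tau^2/\epsilon)$ samples per pair at constant confidence. Its leading term thus dominates once $n\gtrsim\tau^4/B$. Our Q-function bound requires $\tilde O(\tau^2)$.

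**Concentration.** Lemma 3.2 combines the total-variance idea of Azar et al. (2013) with the classical method of sub- and supersolutions. Lemma D.1 adapts the residual bracketing technique of Zurek and Chen (2026a), which refines the absorbing construction of Agarwal et al. (2020). Zurek and Chen use it to obtain constant-factor rates for discounted problems and for average-reward policy learning. Median-of-means estimation under a $p$-th moment is standard (Bubeck et al., 2013).

## B PROOFS FOR OPTION BELLMAN OPERATORS

Let $F(V)=\max_o(f+\nabla V)/l$, for any tables $f$ and $l\ge1$. We use three facts.

**(F1)** For $a\in[0,1]$, the map $V\mapsto V+aF(V)$ preserves order and commutes with adding constants. It is therefore nonexpansive in span. Also, $\|F(V)-F(W)\|\le2\,\mathrm{sp}(V-W)$.

**(F2)** For all $V$ and $W$, we have $\min F(V)\le\max F(W)$. To see this, evaluate both functions at a maximiser of $V-W$. In particular, $\min G(V)\le g\le\max G(V)$ when (AOE) is solvable.

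**(F3)** Let $a\ge0$. If $F(V^+)\ge\theta-a$, $F(V^-)\le\theta+a$ and $\|V^\pm-V\|\le h$, then some $W$ has $\|W-V\|\le2h$ and $\|F(W)-\theta\|\le a$.

To prove (F3), iterate $W\mapsto\max\{W,\,W+F(W)-\theta-a\}$ from $V^+-h$. This map preserves order and fixes $V^-+h\ge V^+-h$. The iterates thus increase to a limit between these two vectors, and $F\le\theta+a$ at the limit. For a step from $W$ to $W'$, (F1) gives
$$F(W')\ge F(W)-(W'-W)=\min\{F(W),\theta+a\}.$$
Hence the bound $F\ge\theta-a$ is preserved.

**Proof of Lemma 3.2.** Shift $V$ so that $\|V\|\le b$, and put $\eta=\lambda/b$. By the AM–GM inequality,
$$|\xi|,|\xi'|\le\eta\sigma_V^2+\epsilon',\qquad \epsilon'=\epsilon+\nu^2/(4\eta).$$
Define $V^\pm=V\pm3\eta V^2$, $w_\pm(s)=1\pm6\eta V(s)\in[0,2]$, and $v(x)=\mathbb E(V(S')-V(s))^2\ge\sigma_V^2(x)$. Expanding the square gives $\nabla V^\pm=w_\pm\nabla V\pm3\eta v$. With $Z=r-\theta\ell+\xi+\nabla V$, we obtain
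$$r-\theta\ell+\xi'+\nabla V^\pm=w_\pm Z+(1-w_\pm)(r-\theta\ell)+(\xi'-w_\pm\xi)\pm3\eta v.$$
In absolute value, the second term is at most $6\lambda\ell$ and the third is at most $3\eta v+3\epsilon'$.

By hypothesis, $Z\le\epsilon\ell$ at every pair, and each state has an option with $Z\ge-\epsilon\ell$. Therefore $G_{\xi'}(V^-)\le\theta+a$ and $G_{\xi'}(V^+)\ge\theta-a$, where $a=2\epsilon+6\lambda+3\epsilon'$. Apply (F3) with $h=3\lambda b$. ∎

**Proof of Proposition 3.1(a).** Let $H$ be either operator. Modulo constants, $H^J$ has a unique fixed point $Q^*$, which is then also fixed by $H$. Since $H$ is span-nonexpansive,
$$\mathrm{sp}(Q-Q^*)\le J\,\mathrm{sp}(HQ-Q)+\gamma\,\mathrm{sp}(Q-Q^*).$$
Thus $\mathrm{sp}(Q-Q^*)\le\tau_J\,\mathrm{sp}(HQ-Q)$. Taking $Q=0$ gives $\mathrm{sp}(Q^*)\le\tau_J$.

*Intra-option.* Given $V$, put $\epsilon=\mathrm{sp}(G(V))$ and $Q(s,o)=V((s,o))$. Comparing $G(V)$ at $s$ and at the states $(s,o)$ gives $|V(s)-\max_oQ(s,o)|\le2\epsilon$. Hence $\mathrm{sp}(HQ-Q)\le3\epsilon$ and $\mathrm{dist}(V)\le(3\tau_J+2)\epsilon$. The holding-time conditions hold because $L\equiv1$.

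*Inter-option.* Given $V$, put $Q(s,o)=(r+PV)(s,o)-\ell(s,o)G(V)(s)$. Then $\max_oQ=V$ and $(HQ-Q)(s,o)=G(V)(s)$. This proves (1).

Next fix $x$ with $\ell(x)>1$, and iterate $H$ from $-y\mathbf 1_x$ and from $-(y+1)\mathbf 1_x$. For large $y$, the pair $x$ is never greedy during the first $J$ steps. The two results then differ by $(1-1/\ell(x))^J\mathbf 1_x$. Hence $\gamma\ge1-J/\ell(x)$, that is, $\ell(x)\le\tau_J$.

If an option is still running after $j$ steps, its remaining duration is that of a fresh call from the current state. Therefore
$$\tfrac12\mathbb EL^2\le\sum_{j\ge0}\mathbb E(L-j)^+\le\tau_J\sum_{j\ge0}\Pr(L>j)=\tau_J\,\ell(x).$$
Since $\ell(x)\ge1$, we may take $\kappa^2=2\tau_J$. ∎

**Proof of (b).** Finitely many polyhedra cover $\mathbb R^{\mathcal S}$, with $G$ affine on each. Hoffman's theorem bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. This gives the claim on each piece that contains a solution. On any other piece, minimising $\|G(V)-g\|$ is a linear program, so the minimum is attained and positive. Choose $\delta_0$ below all these minima. ∎

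**Proof of (c).** Weak communication means that there is one class of mutually reachable states, and all other states are transient under every policy. The map $V+G(V)$ is then the Bellman operator of a weakly communicating MDP (Schweitzer, 1971). Such an MDP has a solvable optimality equation (Puterman, 1994, Chapters 8–9).

Let $G_\infty(V)=\max_o\nabla V/\ell$, and suppose $G_\infty(V)=0$. The minimisers of $V$ form a set closed under every option, so they contain the communicating class. The maximisers form a set closed under a greedy policy, so they meet that class. Hence $V$ is constant.

By homogeneity and compactness, $\|G_\infty(V)\|\ge c_1\mathrm{sp}(V)$ for some $c_1>0$. Consequently $\|G(V)-g\|\ge c_1\mathrm{sp}(V)-1$. This bounds the spans of all solutions and gives $\mathrm{dist}(V)\le(\|G(V)-g\|+2)/c_1$. Use this inequality when $\|G(V)-g\|>\delta_0$, and use (b) otherwise. Since $\|G(V)-g\|\le2\,\mathrm{sp}(G(V))$ by (F2), inequality (1) follows. ∎

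## C ESTIMATES SHARED BY BOTH ALGORITHMS

**Rewards and holding times.** Define
$$\zeta=\max_x\frac{|\hat r(x)-r(x)|+|\hat\ell(x)-\ell(x)|}{\ell(x)}.$$
The von Bahr–Esseen inequality states that $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ for independent centred variables and $1\le p\le2$. With block length $h$, each block average therefore has $L^p$ error at most $z\ell(x)$, where $z=4\kappa h^{1/p-1}$. For $u\ge1$, its error exceeds $uz\ell(x)$ with probability at most $1/u$.

A median can be this inaccurate only if at least half the blocks are. For $u\ge4e$, a union bound gives
$$\Pr(\zeta>2uz)\le2d\,(4/u)^{K/2}\le(4/u)^7.$$
Since $h\ge N/C$, integration yields
$$(\mathbb E\zeta^6)^{1/6}\le C\kappa N^{-(1-1/p)}.\tag{4}$$

Let $\hat G_\xi$ be $G_\xi$ with $(\hat r,\hat\ell)$ in place of $(r,\ell)$. For $\theta\in[0,1]$, the tables $r-\theta\ell$ and $\hat r-\theta\hat\ell$ differ by at most $\zeta\ell$. Also $|\hat\ell-\ell|\le\zeta\ell$. Hence
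$$\|G_\xi(V)-\theta\|\le(1+\zeta)\|\hat G_\xi(V)-\theta\|+\zeta,\tag{5}$$
$$\|\hat G_\xi(V)-\theta\|\le2\|G_\xi(V)-\theta\|+2\zeta\qquad\text{if }\zeta\le\tfrac12.\tag{6}$$

**The output.** For any solution $(Q^*,V^*)$, the output (2) satisfies
$$\hat Q-Q^*=P(V-V^*)+(A-\hat r-\nabla V)+(\hat r-r)-g(\hat\ell-\ell)-\hat\ell(\rho-g).$$
Since $\ell\le\tau$,
$$\mathrm{dist}(\hat Q)\le\mathrm{dist}(V)+\|A-\hat r-\nabla V\|+\tau\zeta+\tau(1+\zeta)\|\rho-g\|.\tag{7}$$

**Transitions.** Let $\hat P$ be the empirical kernel of $k'$ rounds. For fixed $V$, $x$ and $y>0$, Bernstein's inequality gives
$$\Pr\big(\pm(\hat P-P)V(x)>y\sigma_V(x)+y^2\mathrm{sp}(V)\big)\le e^{-k'y^2/2}.\tag{8}$$
The *level* of $V$ is the least $\nu\ge0$ such that $|(\hat P-P)V|\le\nu\sigma_V+\nu^2\mathrm{sp}(V)$ entrywise. If $V$ is independent of $\hat P$, then
$$\Pr(\nu>y)\le2d\,e^{-k'y^2/2}.\tag{9}$$
Whenever (9) holds with $k'\ge n/8$, integration gives $\mathbb E(N\nu^2)^4\le C$.

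## D ANALYSIS OF ALGORITHM 1

**Lemma D.1.** The level of the solution $V$ of (3) also satisfies (9).

*Proof.* Fix $x$ and $y$. Condition on $\hat r$, $\hat\ell$ and all rows of $\hat P$ other than row $x$. For $u\in[0,N]$, let $V^u$ solve (3) with the fraction at $x$ replaced by $u$. This vector does not depend on row $x$. Monotonicity gives $V^u\le V^{u+h}\le V^u+h$ for $h\ge0$. Hence
$$\hat\phi(u)=\hat r(x)+\hat PV^u(x)-(1+\hat\ell(x)/N)u$$
is continuous and strictly decreasing.

Let $\hat u$ be the actual value of the fraction at $x$. Then $V^{\hat u}=V$ and $\hat\phi(\hat u)=0$. Define $\phi$ like $\hat\phi$ with $P$ in place of $\hat P$, and put $w(u)=y\sigma_{V^u}(x)+y^2\mathrm{sp}(V^u)$. The set $I=\{u\in[0,N]:\phi(u)<-w(u)\}$ is fixed by the conditioning.

Suppose $(\hat P-P)V(x)>w(\hat u)$. Then $\hat u\in I$. The point $u_+=\inf I\le\hat u$ satisfies $\phi(u_+)\le-w(u_+)$ and $\hat\phi(u_+)\ge0$. The first inequality is strict if $u_+=\hat u$, and the second is strict otherwise. Thus
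$$(\hat P-P)V^{u_+}(x)>w(u_+).$$
By (8), this event has probability at most $e^{-k'y^2/2}$. For the lower tail, argue in the same way at $\sup\{u:\phi(u)>w(u)\}$. A union bound over $x$ finishes the proof. ∎

**Proof of Theorem 5.1.** If $n<4K$, then $N\le C$, and the zero table satisfies the claim. Otherwise let $\xi=(\hat P-P)V$, and let $\nu$ be the level of $V$. Put
$$\mu^2=\nu^2+1/N,\qquad \delta=\mathrm{dist}(V),\qquad b=B+\delta,\qquad \lambda=\mu\sqrt B+48\tau\mu^2.$$
Note that $\mathrm{sp}(V)\le b$.

*Case $\lambda\le1/24$.* Let $\theta$ be the midrange of $\rho=\hat G_\xi(V)=V/N$. Then $\theta\in[0,1]$ and $\|\rho-\theta\|\le\min\{1/2,b/N\}$. By (5), $\|G_\xi(V)-\theta\|\le b/N+2\zeta$. Apply Lemma 3.2 with $\xi'=0$ and $\epsilon=\mu^2b+2\zeta$. It gives $W$ with
$$\mathrm{sp}(W-V)\le6\lambda b,\qquad \|G(W)-\theta\|\le a:=12(\zeta+\lambda+\mu^2b/\lambda).$$
The choice of $\lambda$ ensures that
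$$a\le12\zeta+24\lambda+\frac{\delta}{4\tau},\qquad 6\lambda b\le6\lambda\tau+\frac\delta4.$$
By (1), $\delta\le6\lambda b+\tau a$. Rearranging gives $\delta\le60\tau(\lambda+\zeta)$, and then $a\le C(\lambda+\zeta)$.

By (F2), $|\theta-g|\le a$, so $\|\rho-g\|\le\min\{1,2a\}$. Also $\|\xi\|\le2\mu b\le2\lambda(B+\delta)$. Inequality (7) now gives $\mathrm{dist}(\hat Q)\le C\tau(\lambda+\zeta)$.

*Case $\lambda>1/24$.* Since $B\le\tau$, we have $\tau\mu^2\ge1/C$. From $\hat Q=\hat r-\hat\ell\rho+\hat PV$ and $N\mu^2\ge1$,
$$\mathrm{dist}(\hat Q)\le B+\tau(1+\zeta)+N\le\tau\zeta+C\tau^2N\mu^4.$$

In both cases, $\mathrm{dist}(\hat Q)\le C\tau(\zeta+\mu\sqrt B+\tau N\mu^4)$. Lemma D.1 gives $\mathbb E(N\mu^2)^4\le C$. Square, take expectations and use (4). ∎

## E ANALYSIS OF ALGORITHM 2

The sample-size condition ensures $T\ge C_1m\tau$, for a universal $C_1\ge18$ fixed below. In every epoch,
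$$1\le t\le T,\qquad \alpha(1+t)\le1,\qquad q:=t^{1/k}\le1+\alpha/2.$$

### E.1 One epoch

For epoch $i$, define $\xi_i=A_0-\hat r-\nabla V_0$, $F_i=\hat G_{\xi_i}$ and $M_j=A_j-\hat r-\xi_i-\nabla V_j$.

**Lemma E.1.** Condition on everything before step 2 of the epoch. With probability at least $1-n^{-4}$, the following holds for all $W$ and $a$. If $\|F_i(W)-g\|+\mathrm{sp}(V_0-W)/t\le a$, then
$$\mathrm{sp}(V_k-W)\le(1+t/T)\,ta,\qquad \|M_k\|\le a,\qquad \|F_i(V_k)-g\|\le15a.$$

*Proof.* Write $F=F_i$, $t_j=t^{j/k}$ and $\rho_j=\max_oA_j/\hat\ell$, so that $\|\rho_j-F(V_j)\|\le\|M_j\|$. Put
$$E_W=\mathrm{sp}(V_0-W)+t\,\mathrm{sp}(F(W)),\qquad E=\inf_WE_W.$$

Each $M_j(x)$ is a martingale with increments $\alpha(w_j(S')-Pw_j(x))$. Stop it at the first $j$ with $\mathrm{sp}(w_j)>3E$. The stopped increments have conditional ranges of length at most $6\alpha E$. By the maximal Azuma–Hoeffding inequality, all stopped coordinates stay within $E/T$ of zero, except with probability
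$$2d\exp\big(-1/(18k\alpha^2T^2)\big)\le2de^{-\Lambda}=n^{-4}.$$
On this event, we prove by induction that
$$\mathrm{sp}(V_j-W)\le(1+t/T)E_W\ \text{ for all }W,\qquad \mathrm{sp}(w_j)\le3E.\tag{10}$$
This also shows that the stopping never occurs. For $j=0$, we have $w_0=F(V_0)$, and (F1) gives $\mathrm{sp}(w_0)\le2E$.

Assume (10) up to $j$, so that $\|M_j\|\le E/T$. We have
$$\begin{aligned}
V_{j+1}-W={}&\big[(1-\alpha)(V_j-W)+\alpha t_j(F(V_j)-F(W))\big]\\
&+\alpha\big[V_0-W+t_jF(W)+t_j(\rho_j-F(V_j))\big].
\end{aligned}$$
Since $\alpha t_j/(1-\alpha)\le1$, (F1) bounds the span of the first bracket by $(1-\alpha)\,\mathrm{sp}(V_j-W)$. The second bracket has span at most $(1+t/T)E_W$. This proves the first part of (10) at $j+1$, and hence $\mathrm{sp}(V_{j+1}-V_0)\le3E$.

For the second part, define
$$\tilde w=t_j\rho_{j+1}-(V_{j+1}-V_0)=(1-\alpha)w_j+t_j(\rho_{j+1}-\rho_j).$$
Since $\hat\ell\ge1$, every realisation of the round satisfies
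$$\alpha(\min w_j-w_j)\le\rho_{j+1}-\rho_j\le\alpha(\max w_j-w_j).$$
Together with $\alpha(1+t_j)\le1$, this gives $\mathrm{sp}(\tilde w)\le(1-\alpha)\,\mathrm{sp}(w_j)$. Since $w_{j+1}=q\tilde w+(q-1)(V_{j+1}-V_0)$,
$$\mathrm{sp}(w_{j+1})\le(1-\alpha/2)\,3E+(\alpha/2)\,3E=3E.$$
This completes the induction.

Finally, $t\rho_k=w_k+V_k-V_0$, so $\mathrm{sp}(F(V_k))\le6E/t+E/T\le7E/t$. The hypothesis gives $E\le E_W\le ta$, which proves the first two claims. By (F2), the intervals spanned by $F(V_k)$ and $F(W)$ intersect. Therefore $\|F(V_k)-g\|\le14a+a$. ∎

### E.2 Proof of Theorem 5.2

Let $\nu_i$ be the level of $U_i$ for the samples in step 1 of epoch $i$. Put $\bar\nu=\sqrt{2\Lambda/k}\le1/(2T)$. Let $\mathcal G$ be the event that, in every epoch, $\nu_i\le\bar\nu$ and the conclusion of Lemma E.1 holds. By (9) and that lemma,
$$\Pr(\mathcal G^c\mid\hat r,\hat\ell)\le2(m+1)n^{-4}.$$
The safeguard always ensures $\mathrm{dist}(\hat Q)\le Cn\tau(1+\zeta)$. Thus $\mathcal G^c$ contributes at most $C\tau^2(1+\mathbb E\zeta^2)/n\le C\tau^2\varepsilon_n^2$. From now on we work on $\mathcal G$, where $\|\xi_i\|\le\mathrm{sp}(U_i)/T$.

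**Step 1: stability.** Put $\psi=\min\{1,2\zeta+B/T\}$. If $\psi<1$, let $V^\circ$ be a solution of span at most $B$. Otherwise let $V^\circ=0$. Then
$$\|\hat G_0(V^\circ)-g\|+\mathrm{sp}(V^\circ)/T\le\psi,$$
by (6) in the first case and by $0\le\hat r\le\hat\ell$ in the second.

Let $h_i=\mathrm{sp}(U_i-V^\circ)+T\psi$. We have $h_0\le2T\psi$, $\mathrm{sp}(U_i)\le h_i$ and $\|F_i(V^\circ)-g\|\le h_i/T$. Lemma E.1 with $W=V^\circ$ gives $h_{i+1}\le(1+t/T)^2h_i$. Hence
$$h_i\le15T\psi\quad(i\le m),\qquad h_{m+1}\le60T\psi.$$
In the last epoch, the lemma applies with $a=30\psi$, so
$$\|\xi_m\|+\|M_k\|+\|F_m(U_{m+1})-g\|\le C\psi.\tag{11}$$
In particular, the quantity tested by the safeguard is at most $225T\le n$, so the safeguard is not triggered.

**Step 2: the case $\zeta>B/T$.** Here $\psi\le\min\{1,3\zeta\}$. By (11) and (5), $\|G(U_{m+1})-g\|\le C\zeta$. Inequalities (1) and (7) then give $\mathrm{dist}(\hat Q)\le C\tau\zeta$.

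**Step 3: a recursion when $\zeta\le B/T$.** Now $\mathrm{sp}(U_i)\le180B$ for all $i$. Define
$$\delta_i=\mathrm{dist}(U_i),\qquad \lambda_i=\zeta+\nu_i\sqrt B+1/n,\qquad a_i=\lambda_i+\delta_i/t,\qquad b=400B.$$
Then $\delta_i\le181B$, $\lambda_i\le3B/T\le1/6$, $\nu_it\le1$ and $t\ge B$.

Let $V^*$ be a solution nearest to $U_i$. It has $\mathrm{sp}(V^*)\le b$, and
$$|\xi_i|\le\nu_i\sigma_{V^*}+\nu_i\delta_i+\nu_i^2b\le\nu_i\sigma_{V^*}+Ca_i.$$
Apply Lemma 3.2 at $V^*$ with $(\xi,\xi')=(0,\xi_i)$, $\theta=g$ and $\lambda=\lambda_i$, and then use (6). This gives $W$ with
$$\mathrm{sp}(W-U_i)\le Cta_i,\qquad \|F_i(W)-g\|\le Ca_i.$$
Lemma E.1 now yields
$$\mathrm{sp}(U_{i+1}-U_i)\le Cta_i,\qquad \|M_k\|+\|F_i(U_{i+1})-g\|\le Ca_i.\tag{12}$$

The first bound in (12) implies $|\xi_i|\le\nu_i\sigma_{U_{i+1}}+Ca_i$. The second, together with (5), implies $\|G_{\xi_i}(U_{i+1})-g\|\le Ca_i$. Apply Lemma 3.2 again, this time at $U_{i+1}$ with $(\xi,\xi')=(\xi_i,0)$. We obtain $W'$ with $\mathrm{sp}(W'-U_{i+1})\le6b\lambda_i$ and $\|G(W')-g\|\le Ca_i$. By (1) and $B\le\tau$,
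$$\delta_{i+1}\le C_2\tau(\lambda_i+\delta_i/t),\tag{13}$$
where $C_2$ does not depend on $C_1$.

**Step 4: unrolling.** Take $C_1\ge3C_2$, so that $C_2\tau/t\le1/3$ in every epoch. Then (13) gives
$$\delta_m\le3^{-m}B+C\tau\big(\zeta+\bar\nu\sqrt B+1/n\big).$$
Since $\tau/T\le1/m$ and $\bar\nu\le Cm/\sqrt N$,
$$a_m=\lambda_m+\delta_m/T\le C\big(\zeta+\nu_m\sqrt B+\sqrt{B/N}\big).$$
Also $\|\xi_m\|\le2\nu_mb\le C\tau a_m$. Substituting this, (12) and (13) into (7) gives $\mathrm{dist}(\hat Q)\le C\tau a_m$.

Together with Step 2, we have shown that on all of $\mathcal G$,
$$\mathrm{dist}(\hat Q)\le C\tau\big(\zeta+\nu_m\sqrt B+\sqrt{B/N}\big).$$
The theorem follows from (4) and $\mathbb E\nu_m^2\le C/N$. ∎

### E.3 Proof of Theorem 5.5

Let $B\ge1$ bound the span of one solution. Take $\tau_0,\delta_0$ from Proposition 3.1(b), and set $\tau=\max\{\tau_0,B,\|\ell\|\}$. The preceding proof needs only one solution of span at most $B$. It applies (1) only in the form $\mathrm{dist}(V)\le\tau\|G(V)-g\|$, and only where $\|G(V)-g\|\le C(\zeta+Bm/T)$.

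Since $m/T\to0$, the proof remains valid for large $n$, except on the event $\mathcal G\cap\{\zeta>\delta_0/(2C)\}$. On that event, Step 1 and (7) give $\mathrm{dist}(\hat Q)=O(T+\zeta)$. Since $T^2\le n$, the event contributes $O(n\,\mathbb E\zeta^6)$. By (4) with $p=2$, this is $O(n^{-2})$. ∎

## F PROOF OF THE LOWER BOUND

**Common structure.** State $0$ is absorbing, with $(R,L)=(1/2,1)$. Group the other states into couples $(a_i,b_i)$. A leftover state moves directly to $0$, also with $(R,L)=(1/2,1)$. From a coupled state, every option moves to $0$ with probability $\omega=4/\tau$. All mean holding times will be at most $2$.

These models are unichain, with $g=1/2$. On vectors with $V(0)=0$, the map $V\mapsto\max_o(r-\ell/2+PV)$ is a $(1-\omega)$-contraction. It moves $V$ by at most $2\|G(V)-1/2\|\le4\,\mathrm{sp}(G(V))$, because $G(V)(0)=1/2$. This proves (1). We normalise all solutions to vanish at state $0$.

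**Reduction to testing.** We use a null model and $d'\ge d/4$ alternatives, each changing the law of one pair $(a_i,o)$. Put $y=\ln(1+d')/n\ge1/(CN)$. Suppose that each change has one-sample $\chi^2$-divergence at most $y$ from the null, and moves $Q^*$ by at least $\Delta$ in span.

Under the null, the $d'$ likelihood ratios are independent, with mean one and variance at most $(1+y)^n-1\le d'$. Their average has variance at most one. The uniform mixture of alternatives is therefore within total variation $1/2$ of the null.

Consider the test that rejects the null when $\hat Q$ is at span distance at least $\Delta/2$ from the null solution. Its two error probabilities sum to at least $1/2$. Hence one of the models has risk at least $\Delta^2/16$.

**Transition noise.** Let $L\equiv1$, with reward $0$ at $a_i$ and $1$ at $b_i$. Each option moves to the partner state with probability $q=4/B\in[\omega,1/4]$ and stays with probability $1-\omega-q$. The alternative raises the switching probability of its pair to $q(1+\theta)$ and lowers the staying probability accordingly, where
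$$\theta=\min\{B/\tau,\sqrt{By/6}\}.$$
The divergence is at most $q\theta^2(1+2q)\le6\theta^2/B\le y$.

Solving (AOE) on the altered couple gives
$$V^*(b_i)-V^*(a_i)=\frac1{\omega+2q+q\theta},\qquad V^*(b_i)=\frac1\omega\Big(\frac12-\frac q{\omega+2q+q\theta}\Big).$$
The first quantity is positive, so the altered option is indeed greedy. Compared with $\theta=0$, the value $V^*(b_i)=Q^*(b_i,o)$ rises by
$$\frac{q^2\theta}{\omega(\omega+2q)(\omega+2q+q\theta)}\in\Big[\frac{\tau\theta}{48},\frac{\tau\theta}{16}\Big].$$
In all these models $\|V^*\|\le B/8$, so $\mathrm{sp}(Q^*)\le B$. We may take $\Delta=\tau\theta/96$, and the risk is at least $C^{-1}\min\{B^2,\tau^2B/N\}$. Every transition row puts mass at least $\omega$ on state $0$, so the Bellman operator contracts the span by $1-\omega$.

**Holding-time noise.** Now let coupled states stay put with probability $1-\omega$. Set
$$\bar y=\min\{y,1\},\qquad \mu=\min\Big\{\frac B\tau,\ \frac\kappa2\,\bar y^{\,1-1/p}\Big\},\qquad M=\mu/\bar y.$$
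Independently of the transition, an execution returns $(R,L)=(1/2,1)$ with probability $1-\bar y$. Otherwise it returns $(1/2+MZ,\,1+M)$. Under the null, $Z$ is a fair Bernoulli variable. At the altered pair, $Z=1$. The divergence is $\bar y$.

We have $\ell=1+\mu\le2$ and $(\mathbb EL^p)^{1/p}\le1+\bar y^{1/p}M\le1+\kappa/2\le\kappa$. The null solution is $Q^*=0$. In an alternative, the altered pair has value $\mu/(2\omega)=\tau\mu/8\le B$, and all other entries lie between $0$ and this value. Thus $\Delta=\tau\mu/16$, and the risk is at least $C^{-1}\min\{B^2,\tau^2\kappa^2/N^{2-2/p}\}$.

Taking the larger of the two bounds proves Theorem 5.3. ∎
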